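\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}

\title{A Short Convergence Proof for DP-ADMM, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DP-ADMM, due to Huang, Hu, Guo, Chan-Tin and Gong, trains a convex model on distributed data under differential privacy. Its main guarantee is an explicit $O(1/\sqrt t)$ bound on objective error plus constraint violation, in a non-smooth and a smooth version. We give a short proof that handles the ADMM steps by completing one square and applying Pythagoras' theorem. It yields both bounds with their published constants, together with an explicit remainder that the original proof omits. The statements cannot be proved verbatim, because both are false as printed: the worst-case rate is $\ln t/\sqrt t$, and one averaging window must also be shifted. The remainder can be dropped if the iterates are bounded in the way the original proof tacitly assumes, or if the step size is held constant. It also vanishes, with no added hypothesis and no loss of privacy, if one index in the update is raised by one.
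\end{abstract}

\begin{IEEEkeywords}
ADMM, distributed learning, differential privacy, convergence rate, stochastic approximation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} several data owners fit a common model by the alternating direction method of multipliers (ADMM) \cite{Boyd}, they exchange local models, and these can reveal individual records. Huang et al.\ \cite{HHGCG} limit this leakage with DP-ADMM, which linearizes each local objective and perturbs each message by Gaussian noise of decreasing variance. Their main result \cite[Theorems 3 and 4]{HHGCG} bounds the expected error after $t$ iterations by $M/\sqrt t+M'/t$, with constants that are explicit in the privacy budget.

Their proof occupies five appendices and runs parallel to the analysis of stochastic ADMM by Ouyang et al.\ \cite{Ouyang}. It estimates the local, global and dual updates separately, assembles a variational inequality, averages it using a monotone operator, and maximizes over a ball of dual variables. The smooth case is then treated in a second pass. The analysis in \cite{Ouyang} uses a compact domain, whereas DP-ADMM runs on the whole space, and this difference turns out to affect the result.

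In this paper we merge the global and dual variables into one and analyze an iteration in a single step. Our contributions are the following.
\begin{enumerate}
\item We derive both convergence bounds from one short lemma, with the constants of \cite{HHGCG} and an explicit remainder. The proof needs no variational inequality, monotone operator or dual comparison point.
\item We give four settings in which the remainder can be dropped. One of them keeps the hypotheses, the step sizes and the privacy guarantee of \cite{HHGCG}, and changes only one index in the update.
\item We show that the statements in \cite{HHGCG} do need correction. Both are false as printed, and the worst-case rate of the unchanged algorithm is $\ln t/\sqrt t$. The lower bound is a Gaussian version of a construction of Ou and Wang \cite{OuWang}.
\item For completeness, we obtain the per-iteration and total privacy guarantees from a single standard moment estimate.
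\end{enumerate}

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:admm} rewrites the algorithm. Sections~\ref{sec:privacy} and~\ref{sec:conv} treat privacy and convergence; Theorems~1--4 there are numbered as their counterparts in \cite{HHGCG}. Section~\ref{sec:worst} gives the counterexamples, Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:concl} sums up. The complete convergence proof consists of the recursion \eqref{eq:rec} and Appendices~\ref{ap:lem}--\ref{ap:smooth}.

\section{Problem Statement}\label{sec:problem}

This section recalls the learning problem and the privacy notion of \cite{HHGCG}.

\subsection{Problem Setting}

Each of $n$ agents holds $m_i$ samples $(a_{i,j},b_{i,j})$ and has the local objective
\[
f_i(w)=\frac1{m_i}\sum_{j=1}^{m_i}\ell(a_{i,j},b_{i,j},w)+\frac\lambda n R(w),\qquad w\in\mathbb R^{d\times p}.
\]
The loss $\ell$ and the regularizer $R$ are convex in $w$. A prime denotes a fixed measurable choice of subgradient, and norms are Euclidean (Frobenius). Let $w^*$ minimize $\sum_i f_i$, and let $c_w>0$ satisfy $\|w^*\|\le c_w$. The choice in \cite{HHGCG} is $c_w=\|w^*\|$.

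\subsection{Privacy Concern}

An observer of the messages should learn little about any single sample.

\begin{definition}
A mechanism is $(\epsilon,\delta)$-differentially private if its output laws $\mathbb P,\mathbb P'$ on any two datasets differing in one sample satisfy $\mathbb P(\mathcal O)\le e^\epsilon\,\mathbb P'(\mathcal O)+\delta$ for every event $\mathcal O$.
\end{definition}

Given $\epsilon>0$, $\delta\in(0,1)$ and a bound $c_1>0$ on $\|\ell'\|$, we write
\[
\Lambda=\ln\frac{1.25}{\delta},\qquad
\nu_i=\frac{2c_1\sqrt{2\Lambda}}{m_i\epsilon},\qquad
s_i^2=dp\,\nu_i^2=\frac{8dp\,c_1^2\Lambda}{m_i^2\epsilon^2}.
\]

\section{ADMM with Differential Privacy}\label{sec:admm}

We first state the algorithm in closed form and then reduce it to two variables.

\subsection{DP-ADMM}

Let $\rho>0$ be the penalty parameter. Let $\eta_i^k>0$ be step sizes that do not increase with $k$, and put $\alpha_i^k=1/\eta_i^k$. We write $x_i^k$ for the noisy local model ($\tilde w_i^k$ in \cite{HHGCG}), $w^k$ for the global model, and $\gamma_i^k$ for the dual variable. All of them start at zero, as in the proofs of \cite{HHGCG}. Let the $\zeta_i^k$ be independent, with independent $\mathcal N(0,\nu_i^2)$ entries, so that $\E\|\zeta_i^k\|^2=s_i^2$. Iteration $k\ge1$ is
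\begin{subequations}\label{eq:alg}
\begin{align}
h_i^k&=f_i'(x_i^{k-1})-\zeta_i^k, &
x_i^k&=\frac{\alpha_i^kx_i^{k-1}+\rho w^{k-1}+\gamma_i^{k-1}-h_i^k}{\rho+\alpha_i^{k+\theta}},\label{eq:alg1}\\
w^k&=\frac1n\sum_i\big(x_i^k-\gamma_i^{k-1}/\rho\big), &
\gamma_i^k&=\gamma_i^{k-1}-\rho(x_i^k-w^k).\label{eq:alg2}
\end{align}
\end{subequations}
With $\theta=0$ this is exactly DP-ADMM: the noise in each entry of $x_i^k$ has the prescribed standard deviation $\nu_i/(\rho+1/\eta_i^k)$. We also allow $\theta=1$, which raises the index in the denominator by one. We call this version \emph{stabilized}, following \cite{Fang}. One proof will cover both values.

\subsection{Our Approach}

We stack the agents' variables, writing $x^k=(x_1^k,\dots,x_n^k)$ and so on, and set $x^*=(w^*,\dots,w^*)$. Let $P$ replace each block by the mean of the $n$ blocks, and let $Q=I-P$. These are complementary orthogonal projections, and $Px^*=x^*$.

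By \eqref{eq:alg2}, $\sum_i\gamma_i^k=0$ for all $k$, so $w^k$ is the mean of the $x_i^k$. The merged variable
\[
v_i^k=w^k+\gamma_i^k/\rho
\]
therefore satisfies $Pv^k=Px^k$ and $Qv^k=\gamma^k/\rho$, and \eqref{eq:alg} becomes
\begin{equation}\label{eq:rec}
x_i^k=\frac{\alpha_i^kx_i^{k-1}+\rho v_i^{k-1}-h_i^k}{\rho+\alpha_i^{k+\theta}},\qquad
v^k=Px^k+Q(v^{k-1}-x^k).
\end{equation}

\section{Privacy Guarantee}\label{sec:privacy}

In this section $\|\ell'\|\le c_1$, and the step sizes are chosen independently of the data. The value of $\theta$ plays no role.

\begin{lemma}\label{lem:moment}
Let $\mathbb P,\mathbb P'$ be the laws of the messages in $r$ consecutive iterations, given the same past, on datasets differing in one sample. For all $\tau>0$, all $\epsilon'$ and all events $\mathcal O$,
\[
\mathbb P(\mathcal O)-e^{\epsilon'}\mathbb P'(\mathcal O)\le\frac1{1+\tau}\exp\Big(\frac{r\tau(\tau+1)\epsilon^2}{4\Lambda}-\tau\epsilon'\Big).
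\]
\end{lemma}

\begin{proof}
The messages are computed from the $h^k$ without further access to the data, so we may suppose that the $h^k$ are released. Given the past, changing a sample of agent $i$ affects only the mean of $h_i^k$, and moves it by at most $2c_1/m_i$. Under $\mathbb P$, the log-likelihood ratio of one iteration is thus conditionally $\mathcal N(\mu^2/2,\mu^2)$ with $\mu^2\le\epsilon^2/(2\Lambda)$. By successive conditioning, the total log-likelihood ratio $Z$ satisfies $\E e^{\tau Z}\le\exp(r\tau(\tau+1)\epsilon^2/(4\Lambda))$.

The left side of the claim equals $\E[\mathbf 1_{\mathcal O}(1-e^{\epsilon'-Z})]$. Convexity gives $1\le(e^{\tau u}+\tau e^{-u})/(1+\tau)$, hence $1-e^{-u}\le e^{\tau u}/(1+\tau)$. Take $u=Z-\epsilon'$.
\end{proof}

\begin{theorem}\label{thm:one}
For $\epsilon\le1$, every iteration of \eqref{eq:alg} is $(\epsilon,\delta)$-differentially private.
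\end{theorem}

\begin{proof}
Take $r=1$, $\epsilon'=\epsilon$ and $\tau=2\Lambda/\epsilon\ge2\ln1.25$. The bound is then
\[
\frac{e^{\epsilon/2-\Lambda}}{1+\tau}\le\frac{\sqrt e\,\delta}{1.25\,(1+2\ln1.25)}<\delta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:total}
The first $t$ iterations together are $(\bar\epsilon,\delta)$-differentially private, where
\[
\bar\epsilon=A+2\sqrt{A\ln(1/\delta)},\qquad A=\frac{t\epsilon^2}{4\Lambda}.
\]
\end{theorem}

\begin{proof}
Take $r=t$, $\epsilon'=\bar\epsilon$ and $\tau=\sqrt{\ln(1/\delta)/A}$. The exponent equals $\ln\delta$.
\end{proof}

Thus $\bar\epsilon\le c_0\sqrt t\,\epsilon$ with $c_0=1+\epsilon\sqrt t/(4\Lambda)$. This factor, left unspecified in \cite{HHGCG}, depends on $t$ and is at most $2$ for $t\le16\Lambda^2/\epsilon^2$. For $t=100$, $\delta=10^{-3}$ and $\epsilon=0.05,\,0.1$, Theorem~\ref{thm:total} reproduces the values $\bar\epsilon=0.5009,\,1.0193$ reported there.

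\section{Convergence Analysis}\label{sec:conv}

We now bound the objective error and the constraint violation together. For a window $J$ of $t$ indices and any $\beta\in\mathbb R$, let
\[
\bar w_i=\frac1t\sum_{k\in J}x_i^k,\qquad
\bar w=\frac1t\sum_{k\in J}w^k,\qquad
\Err(J)=\E\sum_i\Big(f_i(\bar w_i)-f_i(w^*)+\beta\|\bar w_i-\bar w\|\Big).
\]
The bounds involve the constant $M_2$ of \cite{HHGCG} and a remainder $D_t$:
\[
M_2=\frac{n(\rho c_w^2+\beta^2/\rho)}2,\qquad
D_t=\frac{1-\theta}2\sum_{k=1}^t\sum_i(\alpha_i^{k+1}-\alpha_i^k)\big(\E\|x_i^k-w^*\|^2-c_w^2\big).
\]
For the proofs, put $F(x)=\sum_if_i(x_i)$, $e^k=x^k-x^*$, $\|u\|_k^2=\sum_i\alpha_i^k\|u_i\|^2$, and
\[
\Phi_k=\langle h^k,e^k\rangle+\tfrac12\|x^k-x^{k-1}\|_k^2,\qquad
V_k=\tfrac12\|e^k\|_{k+1}^2+\tfrac\rho2\|v^k-x^*\|^2 .
\]
The next lemma contains everything that is specific to ADMM.

\begin{lemma}\label{lem:main}
Every solution of \eqref{eq:rec} satisfies
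\begin{equation}\label{eq:step}
\Phi_k+V_k\le V_{k-1}+\frac12\sum_i(\alpha_i^{k+1}-\alpha_i^k)\big(\theta c_w^2+(1-\theta)\|e_i^k\|^2\big).
\end{equation}
With the zero initialization, it follows that for every $t\ge0$,
\begin{equation}\label{eq:sum}
\E\bigg[\sum_{k=1}^t\Phi_k+\frac12\|e^t\|_{t+1}^2+\beta\sum_i\Big\|\sum_{k=1}^t(x_i^k-w^k)\Big\|\bigg]
\le\frac{c_w^2}2\sum_i\alpha_i^{t+1}+M_2+D_t .
\end{equation}
\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{ap:lem}.
\end{proof}

\subsection{Non-Smooth Convex Objective Function}

Here $\Phi_k$ controls the objective at $x^{k-1}$, so the window starts at $0$.

\begin{theorem}\label{thm:ns}
Suppose that $\|\ell'\|\le c_1$ and $\|R'\|\le c_2$. Put
\[
G_i=\sqrt{(c_1+\lambda c_2/n)^2+s_i^2},\qquad
\eta_i^k=\frac{c_w}{G_i\sqrt{2k}},\qquad
M_1=\sqrt2\,c_w\sum_iG_i .
\]
Then, for all $t\ge1$ and all $\beta$,
\[
\Err(\{0,\dots,t-1\})\le\frac{M_1}{\sqrt t}+\frac{M_2}t+\frac{D_{t-1}}t .
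\]
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{ap:ns}.
\end{proof}

The step sizes and the constants $M_1,M_2$ are those of \cite[Theorem 3]{HHGCG}. That statement differs from ours in two respects: it has no remainder, and it averages $w^k$ over $1,\dots,t$ while averaging $x_i^k$ over $0,\dots,t-1$. Section~\ref{sec:worst} shows that each of these makes it false.

\subsection{Smooth Convex Objective Function}

Under smoothness $\Phi_k$ controls the objective at $x^k$, and the leading term involves only the noise.

\begin{theorem}\label{thm:smooth}
Suppose that $\ell$ and $R$ are twice differentiable, with $\|\nabla^2\ell\|\le c_3$ and $\|\nabla^2R\|\le c_4$. Put $L=c_3+\lambda c_4/n$ and
\[
\eta_i^k=\Big(L+\frac{s_i\sqrt{2k}}{c_w}\Big)^{-1},\qquad
M_3=\sqrt2\,c_w\sum_is_i,\qquad
M_4=M_2+\frac{nLc_w^2}2 .
\]
Then, for all $t\ge1$ and all $\beta$,
\[
\Err(\{1,\dots,t\})\le\frac{M_3}{\sqrt t}+\frac{M_4}t+\frac{D_t}t .
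\]
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{ap:smooth}.
\end{proof}

Apart from the remainder, this is \cite[Theorem 4]{HHGCG}.

\subsection{Removing the Remainder}

The published right-hand sides are recovered exactly in four settings.

\begin{corollary}\label{cor}
Theorems~\ref{thm:ns} and~\ref{thm:smooth} hold with the bounds $M_1/\sqrt t+M_2/t$ and $M_3/\sqrt t+M_4/t$, respectively, in each of the following cases:
\begin{enumerate}
\item[(a)] $\theta=1$;
\item[(b)] $\theta=0$, and $\E\|x_i^k-w^*\|^2\le c_w^2$ for all $i$ and all $k\le t$;
\item[(c)] $\theta=0$, and each $x_i^k$ in \eqref{eq:alg1} is replaced by its projection onto a closed convex set $\mathcal W\ni w^*$ of diameter at most $c_w$;
\item[(d)] $\theta=0$, and agent $i$ uses the step size $\eta_i^t$ in every iteration.
\end{enumerate}
\end{corollary}

\begin{proof}
This is proved in Appendix~\ref{ap:cor}.
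\end{proof}

Case (b) supplies what the original proof needs. That proof bounds $\sum_{k\le t}\alpha_i^k(\|e_i^{k-1}\|^2-\|e_i^k\|^2)$ by $\alpha_i^t\|e_i^0\|^2$, which is justified if no iterate is farther from $w^*$ than the initial one, but not in general. Case (c) is the compact-domain setting of \cite{Ouyang}. Case (a) requires neither boundedness nor advance knowledge of $t$.

\section{Worst-Case Performance}\label{sec:worst}

Finally, we determine the rate of DP-ADMM exactly as it is specified in \cite{HHGCG}, and show that both corrections are needed. Nothing above depends on this section. By the \emph{mixed window} we mean the averaging used in \cite[Theorem 3]{HHGCG}.

\begin{theorem}\label{thm:worst}
Take the hypotheses, step sizes and window of Theorem~\ref{thm:ns} or of Theorem~\ref{thm:smooth}. In the former case the mixed window is also allowed.
\begin{enumerate}
\item[(i)] For $\theta=0$, the error is at most $O(\ln t/\sqrt t)$.
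\item[(ii)] Let $\theta=0$ and $n=d=p=1$, and fix $\rho,\epsilon,\delta,m_1$ and $\beta\ge0$. There is $\kappa>0$ such that, for every large $t$, some instance with $c_1=c_3=c_w=|w^*|=1$ and $c_2=c_4=0$ has error at least $\kappa\ln t/\sqrt t$.
\item[(iii)] With the mixed window, the bound $M_1/\sqrt t+M_2/t$ can fail even in cases (a) and (b) of Corollary~\ref{cor}.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{ap:worst}.
\end{proof}

The instance in (ii) depends on $t$, but $M_1,\dots,M_4$ do not. Hence (ii) contradicts both \cite[Theorem 3]{HHGCG} and \cite[Theorem 4]{HHGCG}. By (i), their rate is nevertheless correct up to a logarithm.

\section{Related Work}\label{sec:related}

Three lines of earlier work bear on this paper.

\textbf{Stochastic and private ADMM.} The closest analysis is that of Ouyang et al.\ \cite{Ouyang}, who give step sizes and bounds of the present form in terms of the diameter of a compact domain. Later private variants by Huang and Gong \cite{HuangGong} and by Ryu and Kim \cite{RyuKim} also assume bounded domains. Output noise is rewritten as gradient noise in \cite{HHGCG,RyuKim}. Our variable $v^k$ is the one through which ADMM is identified with Douglas--Rachford splitting \cite{EB}. It is also well known that the consensus multipliers sum to zero \cite{Boyd} and that they accumulate the constraint residuals \cite{WangBanerjee}. The saving in our proof comes from expanding the \emph{whole} local quadratic about its minimizer, penalty included. The proofs in \cite{Ouyang,HHGCG} apply a three-point inequality to the proximal term alone, and must then estimate and cancel the cross terms of the global and dual updates.

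\textbf{Decreasing step sizes on unbounded domains.} Our estimates \eqref{eq:ns} and \eqref{eq:sm} are the usual ones for stochastic gradient methods \cite{NJLS,Lan}. Orabona and P\'al \cite{OrabonaPal} show that online mirror descent with decreasing steps can fail without a boundedness assumption. Dual averaging \cite{Nesterov} avoids this, as does the stabilization of Fang et al.\ \cite{Fang}, and our choice $\theta=1$ applies their idea to DP-ADMM. Suzuki \cite{Suzuki} combined dual averaging with ADMM earlier. Ou and Wang \cite[Theorem 3.10 and Remark 3.12]{OuWang} prove an $\Omega(\ln t/\sqrt t)$ lower bound for averaged AdaGrad and stochastic gradient descent under bounded noise, using a function of slope about $\sqrt{\ln t/t}$. Theorem~\ref{thm:worst}(ii) uses the same mechanism.

\textbf{Privacy accounting.} Section~\ref{sec:privacy} contains no new technique. Theorem~\ref{thm:one} is the Gaussian mechanism \cite{DworkRoth}, and Theorem~\ref{thm:total} is the moments accountant \cite{Abadi} in the closed form of \cite{BunSteinke}. The factor $1/(1+\tau)$ is a weak form of a bound in \cite{CKS}.

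\section{Conclusion}\label{sec:concl}

Once the global and dual variables are merged, the convergence analysis of DP-ADMM reduces to one quadratic identity, one orthogonal decomposition and the standard stochastic gradient estimate. This proof gives the published constants in both the non-smooth and the smooth case. It also exposes a missing term, which costs a logarithm in the worst case and vanishes when one index in the update is raised.

\appendices

\section{Proof of Lemma~\ref{lem:main}}\label{ap:lem}

\begin{proof}
By \eqref{eq:rec}, $x_i^k$ minimizes the quadratic
\[
q_i(w)=\langle h_i^k,w\rangle+\frac{\alpha_i^k}2\|w-x_i^{k-1}\|^2+\frac\rho2\|w-v_i^{k-1}\|^2+\frac\theta2(\alpha_i^{k+1}-\alpha_i^k)\|w\|^2 .
\]
Completing the square gives
\begin{equation}\label{eq:square}
q_i(x_i^k)+\tfrac12(\rho+\alpha_i^{k+\theta})\|e_i^k\|^2=q_i(w^*).
\end{equation}
Sum over $i$ and discard the nonnegative terms in $\|x_i^k\|^2$:
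\[
\Phi_k+\frac12\|e^k\|_{k+\theta}^2+\frac\rho2\Big(\|e^k\|^2+\|v^{k-1}-x^k\|^2\Big)
\le V_{k-1}+\frac{\theta c_w^2}2\sum_i(\alpha_i^{k+1}-\alpha_i^k).
\]
Since $v^k-x^*=Pe^k+Q(v^{k-1}-x^k)$, Pythagoras' theorem shows that the bracket on the left is at least $\|v^k-x^*\|^2$. Adding $\frac12\|e^k\|_{k+1}^2-\frac12\|e^k\|_{k+\theta}^2$ to both sides yields \eqref{eq:step}.

Now sum \eqref{eq:step} over $k\le t$. As $V_0\le\frac12c_w^2(n\rho+\sum_i\alpha_i^1)$, we get
\[
\E\Big[\sum_{k=1}^t\Phi_k+V_t\Big]\le\frac{c_w^2}2\Big(n\rho+\sum_i\alpha_i^{t+1}\Big)+D_t .
\]
Let $S_i=\sum_{k=1}^t(x_i^k-w^k)$. By \eqref{eq:rec}, $S=\sum_{k=1}^tQx^k=-Qv^t=-Q(v^t-x^*)$, and so
\[
\beta\sum_i\|S_i\|\le\frac{n\beta^2}{2\rho}+\frac\rho2\|S\|^2\le\frac{n\beta^2}{2\rho}+\frac\rho2\|v^t-x^*\|^2 .
\]
The last two displays give \eqref{eq:sum}.
\end{proof}

\section{Proof of Theorem~\ref{thm:ns}}\label{ap:ns}

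In both theorems $f_i'$ grows at most linearly, so all expectations below are finite. Also $\E\langle\zeta^k,e^{k-1}\rangle=0$, because $\zeta^k$ is centered and independent of the past.

\begin{proof}
We have $\E\|h_i^k\|^2\le G_i^2$ and $\sum_iG_i^2/(2\alpha_i^k)=M_1/(4\sqrt k)$. By Young's inequality, every square-integrable $u$ therefore satisfies
\[
\E\langle h^k,u\rangle\le\tfrac12\E\|u\|_k^2+\frac{M_1}{4\sqrt k}.
\]
Convexity and the choice $u=x^{k-1}-x^k$ give
\begin{equation}\label{eq:ns}
\E F(x^{k-1})-F(x^*)\le\E\langle h^k,e^{k-1}\rangle\le\E\Phi_k+\frac{M_1}{4\sqrt k}.
\end{equation}
For $k=t$ choose $u=e^{t-1}$ instead, which replaces $\Phi_t$ by $\frac12\|e^{t-1}\|_t^2$. Sum over $k\le t$, use Jensen's inequality, and apply \eqref{eq:sum} with $t-1$ in place of $t$. Since $x_i^0=w^0$, the result is
\begin{equation}\label{eq:nsfinal}
t\,\Err(\{0,\dots,t-1\})\le\frac{c_w^2}2\sum_i\alpha_i^t+\sum_{k=1}^t\frac{M_1}{4\sqrt k}+M_2+D_{t-1}.
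\end{equation}
The first term on the right equals $M_1\sqrt t/2$, and the second is at most $M_1\sqrt t/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}\label{ap:smooth}

\begin{proof}
Let $u=x^k-x^{k-1}$, and recall that $\nabla F(x^{k-1})=h^k+\zeta^k$. Convexity and $L$-smoothness, followed by Young's inequality, give
\begin{align*}
F(x^k)-F(x^*)&\le\langle h^k+\zeta^k,e^k\rangle+\frac L2\|u\|^2\\
&=\Phi_k+\langle\zeta^k,e^{k-1}\rangle+\sum_i\Big(\langle\zeta_i^k,u_i\rangle-\frac{\alpha_i^k-L}2\|u_i\|^2\Big)\\
&\le\Phi_k+\langle\zeta^k,e^{k-1}\rangle+\sum_i\frac{\|\zeta_i^k\|^2}{2(\alpha_i^k-L)} .
\end{align*}
Taking expectations, we obtain
\begin{equation}\label{eq:sm}
\E F(x^k)-F(x^*)\le\E\Phi_k+\frac{M_3}{4\sqrt k}.
\end{equation}
Sum over $k\le t$, use Jensen's inequality, and apply \eqref{eq:sum}:
\begin{equation}\label{eq:smfinal}
t\,\Err(\{1,\dots,t\})\le\frac{c_w^2}2\sum_i\alpha_i^{t+1}+\sum_{k=1}^t\frac{M_3}{4\sqrt k}+M_2+D_t .
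\end{equation}
The first term on the right equals $nLc_w^2/2+M_3\sqrt{t+1}/2$. The theorem follows from $\sqrt{t+1}\le\sqrt t+\frac12$ and $\sum_{k\le t}k^{-1/2}\le2\sqrt t-1$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{ap:cor}

\begin{proof}
The remainder is zero in (a) and nonpositive in (b).

In (c), the projected point minimizes $q_i$ over $\mathcal W$, because the Hessian of $q_i$ is a multiple of the identity. Thus $\langle\nabla q_i(x_i^k),w^*-x_i^k\rangle\ge0$, and \eqref{eq:square} holds with ``$\le$'', which is all that was used. The condition in (b) now holds automatically.

In (d), the remainder is zero and the first terms on the right of \eqref{eq:nsfinal} and \eqref{eq:smfinal} do not increase. Each factor $1/\sqrt k$ in \eqref{eq:ns}--\eqref{eq:smfinal} becomes $1/\sqrt t$, which is no larger.
\end{proof}

\section{Proof of Theorem~\ref{thm:worst}}\label{ap:worst}

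\begin{proof}
(i) By optimality of $w^*$, there are $g_i\in\partial f_i(w^*)$ with $\sum_ig_i=0$. The recursion \eqref{eq:rec} is unchanged if we replace $f_i$, $h^k$, $v^k$ by $f_i-\langle g_i,\cdot\rangle$, $h^k-g$, $v^k-g/\rho$. After this replacement $x^*$ minimizes $F$, and in the non-smooth case $\E\|h_i^k\|^2\le(G_i+\|g_i\|)^2$. The derivation of \eqref{eq:ns} or \eqref{eq:sm} then shows that $\E\Phi_k\ge-C/\sqrt k$, with $C$ independent of $k$.

Both schedules satisfy $\alpha_i^k/\alpha_i^{k+1}\ge\sqrt{k/(k+1)}$. The last term of \eqref{eq:step} is therefore at most $(1-\sqrt{k/(k+1)})V_k$, and
\[
\frac{\E V_k}{\sqrt{k+1}}\le\frac{\E V_{k-1}}{\sqrt k}+\frac Ck .
\]
Hence $\E\|e^k\|^2=O(1+\ln k)$. Since $\alpha_i^{k+1}-\alpha_i^k=O(1/\sqrt k)$, we get $D_t\le O(\sqrt t\ln t)$, and Theorems~\ref{thm:ns} and~\ref{thm:smooth} give the claim. Passing to the mixed window moves $\bar w$ by $w^t/t$, which adds at most $n|\beta|\,\E\|w^t\|/t=O(\sqrt{\ln t}/t)$.

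(ii) Let $R=0$ and $\ell(a,b,w)=a\sqrt{1+(w-b)^2}$ for $a\in[0,1]$. Let every sample equal $(a,1)$, with $a>0$ to be chosen. Then $w^*=1$, $|f_1'|\le a$, $0\le f_1''\le a$, and
\[
f_1(w)-f_1(w^*)\ge a(|w|-2).
\]
As $n=1$, we have $v^k=x^k$, so $x^k=x^{k-1}-r_kh^k$ with $r_k=1/(\rho+\alpha_1^k)$. For both schedules $\kappa_1/\sqrt k\le r_k\le\kappa_2/\sqrt k$. Here and below, the $\kappa_j>0$ are independent of $a$, $k$ and $t$. For either window,
\[
\bar w_1=\sum_{k=1}^t\omega_kr_k\zeta^k-\sum_{k=1}^t\omega_kr_kf_1'(x^{k-1}),
\]
where $\omega_k$ is $(t-k)/t$ or $(t-k+1)/t$.

Since $\omega_k\ge\frac12$ for $k\le t/2$, the first sum is a centered Gaussian with variance at least $\frac14\nu_1^2\kappa_1^2\ln(t/2)$. Its expected absolute value is thus at least $\kappa_3\sqrt{\ln t}$ for $t\ge4$. The second sum is at most $2\kappa_2a\sqrt t$ in absolute value. Choose
\[
a=\frac{\kappa_3}{4\kappa_2}\sqrt{\frac{\ln t}t},
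\]
which is at most $1$ for large $t$. Then
\[
\E f_1(\bar w_1)-f_1(w^*)\ge a\Big(\frac{\kappa_3}2\sqrt{\ln t}-2\Big)\ge\kappa\,\frac{\ln t}{\sqrt t}
\]
for large $t$. The term in $\beta$ is nonnegative however $\bar w$ is defined.

(iii) Take $n=d=p=1$, $R=0$, $f_1(w)=|w-1|$, $c_1=c_w=1$, $c_2=0$ and $t=\rho=\beta=50$. As $m_1\to\infty$, the noise vanishes, $\alpha_1^k\to\sqrt{2k}$, and $M_1/\sqrt t+M_2/t\to1.2$. For $1\le k\le50$ the noiseless iterates are
\[
x^k=\sum_{j=1}^k\frac1{50+\sqrt{2j}}\quad(\theta=0),\qquad
x^k=\frac k{50+\sqrt{2k+2}}\quad(\theta=1).
\]
In both cases $k/61\le x^k<k/50$, so $f_1(\bar w_1)>\frac12$. With the mixed window, $\beta|\bar w_1-\bar w|=x^{50}\ge50/61$. The noiseless error therefore exceeds $1.3$.

These iterates avoid the kink of $f_1$, and $|f_1'|\le1$, so the noisy iterates tend to them in mean square by dominated convergence. For large $m_1$ the bound thus fails, although $\E|x^k-1|^2\le1$ for all $k\le50$.
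\end{proof}

\end{document}
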